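# A SHORT PROOF OF SURE SCREENING BY DISTANCE COVARIANCE FOR SUB-GAUSSIAN DATA IN METRIC SPACES

Claude

*Autonomous unpublished manuscript*

Distance covariance can be used to screen a large set of predictors when the data take values in metric spaces. Yan et al. (2025) established a sure screening theorem for this procedure, assuming independent and identically distributed observations, an exponential moment for squared distances, and signals of order at least $n^{-\kappa}$, $0\le\kappa<1/2$. We give a short, self-contained proof of their theorem. The estimator is written as one average over all quadruples of observations, and Hölder's inequality is applied to one observation at a time. The argument needs no truncation, no reduction to U-statistics and no quoted concentration inequality. It also gives a smaller error probability. When the moment bound is uniform over the $p$ predictors, the admissible dimension rises from $\log p=o(n^{(1-2\kappa)/3})$ to $\log p=o(n^{1-2\kappa})$.

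*Keywords and phrases:* Distance covariance, Hölder's inequality, Metric space, Sure screening property, V-statistic.

## 1 Introduction

In imaging genetics, a response such as a diffusion tensor is often studied together with more genetic markers than there are subjects. Marginal screening (Fan and Lv, 2008) reduces such a problem by keeping only the predictors that show enough dependence with the response. Distance covariance (DC; Székely, Rizzo and Bakirov, 2007; Lyons, 2013) suits this task because it is computed from pairwise distances alone.

This paper is motivated by Theorem 1 of Yan et al. (2025), which justifies DC screening in metric spaces. It asserts that (a) under an exponential moment condition on squared distances, all sample DCs are close to their population values, and (b) under further conditions on the signal and the spaces, all important predictors are retained, both with high probability. Our objective is a simpler proof of both assertions.

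The closest earlier result is the Euclidean theorem of Li, Zhong and Zhu (2012), whose form Yan et al. follow. Its proof treats the three terms of the sample DC separately. It reduces them to U-statistics, truncates the kernels at a level of order $n^\gamma$, and applies the argument of Hoeffding (1963) to the bounded parts. It then controls the discarded parts, in mean and in probability, and recombines the estimates. The truncation parameter $\gamma$ survives in the final bound. For bounded data, Li, Zhong and Zhu point out that the better exponent $n^{1-2\kappa}$ is available. Their proof is our point of comparison. We have not examined the proofs in the supplement of Yan et al., or in Section S15 of Xu et al. (2026), which treats distance screening in a Euclidean single-index model.

The tools we use are known. The sample DC is a V-statistic of order four (Dehling et al., 2020, Appendix A), and the same algebraic form appears for kernel dependence measures in Gretton et al. (2008). Our only lemma is a special case of the generalized Hölder inequality of Finner (1992), and we include its standard inductive proof. Product inequalities of this type give tail bounds for sums whose terms share independent variables (Pelekis, Ramon and Wang, 2015; see also Gavinsky et al., 2015). For U-statistics, see Wang, Guo and Ramon (2017) and Ai et al. (2026), as well as Ke (2026) for an approach by edge coloring.

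Our contribution is to apply this inequality directly to the whole sample DC, including the quadruples with repeated indices. There are at most $6n^3$ such quadruples, and Hölder's inequality raises the contribution of each to the power $1/(4n^3)$. Together they therefore cost only a constant factor. By comparison, even an untruncated version of the argument in Hoeffding (1963, Section 5) must convert the V-statistic to a U-statistic, average over permutations to form independent blocks, and account for the bias. None of these steps is needed here.

Section 2 describes the procedure and states the results, and Section 3 concludes. The complete proof occupies Supplements A and B, which follow the conclusion.

## 2 Method

We fix notation in Section 2.1, describe the screening rule and the product inequality in Section 2.2, and state the theorem in Section 2.3.

### 2.1 Background

Let $\mathbf X_1,\dots,\mathbf X_p$ and $\mathbf Y$ be random elements of separable metric spaces $(\mathcal X_k,d_{\mathcal X_k})$ and $(\mathcal Y,d_{\mathcal Y})$. Let $Z_i=(X_{i1},\dots,X_{ip},Y_i)$, $i\ge1$, be independent copies of $(\mathbf X_1,\dots,\mathbf X_p,\mathbf Y)$, of which the first $n$ are observed. For a given $k$, write $a_{ij}=d_{\mathcal X_k}(X_{ik},X_{jk})$ and $b_{ij}=d_{\mathcal Y}(Y_i,Y_j)$. The DC of $\mathbf X_k$ and $\mathbf Y$ is

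$$\omega_k=\mathrm E(a_{12}b_{12})+\mathrm E(a_{12})\,\mathrm E(b_{12})-2\,\mathrm E(a_{12}b_{13}),\tag{2.1}$$

and its estimator is

$$\widehat\omega_k=\frac1{n^2}\sum_{i,j}a_{ij}b_{ij}+\frac1{n^4}\sum_{i,j}a_{ij}\sum_{l,m}b_{lm}-\frac2{n^3}\sum_{i,j,l}a_{ij}b_{il},\tag{2.2}$$

where all indices run over $[n]=\{1,\dots,n\}$.

### 2.2 Variable Screening and a Product Inequality

Let $\mathcal I\subseteq\{1,\dots,p\}$ index the important predictors. Yan et al. (2025) define it as the smallest set of predictors given which $\mathbf Y$ is independent of the others. Our proof uses only that $\mathcal I$ is nonrandom. For constants $c>0$ and $0\le\kappa<1/2$, the selected set is

$$\widehat{\mathcal I}=\{k:\widehat\omega_k\ge cn^{-\kappa}\}.$$

The summands in (2.2) are dependent, but each observation enters only a small fraction of them. The following case of Finner's inequality, proved in Supplement A, exploits this.

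**LEMMA 1.** *Let $Z_1,\dots,Z_n$ be independent and let $r$ be a positive integer. For each $q$ in a finite set, let $F_q\ge0$ be a measurable function of $(Z_i:i\in S_q)$, where $S_q\subseteq[n]$ and $\mathrm EF_q^r<\infty$. If each $i$ belongs to $S_q$ for at most $r$ values of $q$, then*

$$\mathrm E\prod_qF_q\le\prod_q\big(\mathrm EF_q^r\big)^{1/r}.$$

### 2.3 Theoretical Properties

We use the first two assumptions of Yan et al. (2025).

**ASSUMPTION 1.** *For some $s_0>0$ and some points $o_k\in\mathcal X_k$ and $o\in\mathcal Y$, the expectations*

$$\mathrm E\exp\{s_0d^2_{\mathcal X_k}(\mathbf X_k,o_k)\},\quad k=1,\dots,p,\qquad\text{and}\qquad \mathrm E\exp\{s_0d^2_{\mathcal Y}(\mathbf Y,o)\}$$

*are finite. We denote the largest of them by $M$.*

**ASSUMPTION 2.** *Every $k\in\mathcal I$ has $\omega_k\ge2cn^{-\kappa}$.*

Their third assumption, that the spaces have strong negative type, makes $\omega_k=0$ equivalent to independence. The probability bounds do not require it.

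The theorem below holds for every $n$ and $p$, with constants depending only on $s_0$, $M$ and $c$. When $p$ or the distribution varies with $n$, the asymptotic statements are read with $s_0$ fixed and $M$ bounded. This is the convention in condition (C1) of Li, Zhong and Zhu (2012), which Assumption 1 generalizes. Remark 2 shows that the original statement fails without some such uniformity.

**THEOREM 1.** *Let Assumption 1 hold, and put*

$$s=\frac{s_0}8,\qquad B=64M^2,\qquad C=2B^{3/2},\qquad c_1=\frac{s^2c^2}{8(2B+sc)}.$$

*Then, for all $n\ge1$,*

$$P\Big(\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge cn^{-\kappa}\Big)\le Cp\exp(-c_1n^{1-2\kappa}).\tag{2.3}$$

*If Assumption 2 also holds, then*

$$P\big(\mathcal I\subseteq\widehat{\mathcal I}\big)\ge1-C|\mathcal I|\exp(-c_1n^{1-2\kappa}).\tag{2.4}$$

The proof is given in Supplement B.

**REMARK 1.** This contains Theorem 1 of Yan et al. (2025) in full. For $0<\gamma<1/2-\kappa$, their bounds on the two error probabilities are

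$$O\Big(p\big[e^{-c_1n^{1-2(\gamma+\kappa)}}+ne^{-c_2n^\gamma}\big]\Big)\quad\text{and}\quad O\Big(|\mathcal I|\big[e^{-c_1n^{1-2(\gamma+\kappa)}}+ne^{-c_2n^\kappa}\big]\Big).\tag{2.5}$$

Since $n^{1-2\kappa}\ge n^{1-2(\gamma+\kappa)}$, both follow from (2.3) and (2.4), for any $c_2>0$, using only the first term in each bracket. It is therefore immaterial whether the last exponent is $n^\kappa$, as printed in their manuscript, or $n^\gamma$, as in Li, Zhong and Zhu (2012).

**REMARK 2.** Finiteness of each moment separately does not suffice when $p$ grows. Let $\mathbf Y$ be Bernoulli$(1/2)$ and let $\mathbf X_k=k\mathbf Y$ on the real line, so that every variable is bounded. With $v=\bar Y(1-\bar Y)$, formulas (2.1) and (2.2) give $\omega_k=k/4$ and $\widehat\omega_k=4kv^2$. For odd $n$ we have $4v^2\le v\le(1-n^{-2})/4$. Taking $p=n^3$ gives $\omega_p-\widehat\omega_p\ge n/4$ with probability one, although the first bound in (2.5) tends to zero.

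With $s_0$ fixed and $M$ bounded, both error probabilities in Theorem 1 tend to zero whenever $\log p=o(n^{1-2\kappa})$. Thus the range noted by Li, Zhong and Zhu for bounded Euclidean data holds for DC under the uniform moment condition in any separable metric spaces.

## 3 Conclusion

We have derived the screening theorem of Yan et al. (2025), with a stronger bound and explicit constants, from Hölder's inequality and two counts of quadruples. The truncation parameter and the second exponential term in (2.5) are both unnecessary. Apart from symmetry, the metrics enter only through the triangle inequality, which supplies an exponential moment for each summand. The argument does rely on independence between subjects, and it does not address how to choose the threshold from the data.

## SUPPLEMENTARY MATERIAL

### Supplement A: Proof of Lemma 1

We use induction on $n$. For $n=0$ the $F_q$ are constants and equality holds. For $n\ge1$, let $\mathrm E_n$ denote integration over $Z_n$ alone, and put $G_q=(\mathrm E_nF_q^r)^{1/r}$. If $n\notin S_q$, then $F_q=G_q$, and this factor can be taken outside $\mathrm E_n$. At most $r$ factors remain. Hölder's inequality for $r$ functions, with any missing ones taken equal to $1$, gives

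$$\mathrm E_n\prod_qF_q\le\prod_qG_q.$$

Each $G_q$ is a function of $(Z_i:i\in S_q\setminus\{n\})$, and $\mathrm EG_q^r=\mathrm EF_q^r$. Take expectations and apply the induction hypothesis to the $G_q$. ∎

### Supplement B: Proof of Theorem 1

Fix $k$. For a quadruple of indices $q=(i,j,l,m)$, define

$$h_q=a_{ij}(b_{ij}+b_{lm}-2b_{il}),\qquad \xi_q=s(h_q-\omega_k).$$

By (2.2), $\sum_{q\in[n]^4}\xi_q=n^4s(\widehat\omega_k-\omega_k)$. By (2.1), $\mathrm E\xi_q=0$ whenever the four indices are distinct.

*Step 1: One quadruple.* Let $R$ be the largest of the eight distances $d_{\mathcal X_k}(X_{uk},o_k)$ and $d_{\mathcal Y}(Y_u,o)$, $u=i,j,l,m$. By the triangle inequality, each distance appearing in $h_q$ lies in $[0,2R]$, so $|h_q|\le8R^2$. Bounding a maximum by a sum gives $\mathrm Ee^{s|h_q|}\le\mathrm Ee^{s_0R^2}\le8M$. Since $\omega_k=\mathrm Eh_{(1,2,3,4)}$, Jensen's inequality also gives $e^{s|\omega_k|}\le8M$. Hence $\mathrm Ee^{|\xi_q|}\le B$ for every $q$.

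Let $|\lambda|\le1$. Then $e^{\lambda x}\le e^{|x|}$, and the exponential series shows that $e^{\lambda x}\le1+\lambda x+\lambda^2e^{|x|}$. Therefore

$$\mathrm Ee^{\lambda\xi_q}\le B\ \text{ for every }q,\qquad \mathrm Ee^{\lambda\xi_q}\le e^{B\lambda^2}\ \text{ if the indices of $q$ are distinct.}\tag{B.1}$$

*Step 2: All quadruples.* Among the $n^4$ quadruples, at most $r=4n^3$ contain any given index, and at most $\binom42n^3=6n^3$ have a repeated index. Apply Lemma 1 with $F_q=e^{\lambda\xi_q/r}$. Since $B\ge1$, (B.1) yields

$$\mathrm E\exp\Big\{\frac{\lambda ns}{4}(\widehat\omega_k-\omega_k)\Big\}\le\prod_{q\in[n]^4}\big(\mathrm Ee^{\lambda\xi_q}\big)^{1/(4n^3)}\le B^{3/2}e^{nB\lambda^2/4}.\tag{B.2}$$

*Step 3: The tail bound.* For $t>0$, take $\lambda=st/(2B+st)$, so that $0<\lambda<1$ and $B\lambda\le st/2$. Markov's inequality, with (B.2) at $\lambda$ and at $-\lambda$, gives

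$$P\big(|\widehat\omega_k-\omega_k|\ge t\big)\le Ce^{-n\lambda(st-B\lambda)/4}\le C\exp\Big\{-\frac{ns^2t^2}{8(2B+st)}\Big\}.$$

At $t=cn^{-\kappa}\le c$, this is at most $C\exp(-c_1n^{1-2\kappa})$. Summing over $k\le p$ proves (2.3). Under Assumption 2, any $k\in\mathcal I\setminus\widehat{\mathcal I}$ satisfies $\omega_k-\widehat\omega_k>cn^{-\kappa}$, so summing over $k\in\mathcal I$ proves (2.4). ∎
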